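# Online Learning with Few Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

For online linear prediction, updates based on one fixed potential have regret $O(\sqrt T)$, while updates that change the potential in every round have regret $O(d\log T)$. We ask what can be done with $K$ potentials, when learning rates are unrestricted. For quadratic potentials, the best regret is of order $\sqrt T$ as long as $K<d$. From there until it becomes logarithmic, it lies between $K(T/K^2)^{(d-1)/(K+d-1)}$ and $K(T/K^2)^{d/(K+d)}$, up to absolute constants. The two bounds agree whenever $K+d\ge\log T$. For updates without a projection step, arbitrary Legendre potentials save at most a constant factor in $K$. In particular, for long horizons, $\Theta(d\log T)$ potentials are necessary and sufficient for regret $O(d\log T)$.

## 1. Introduction

In online linear prediction, a learner holds a weight vector $w_t\in\mathbb R^d$, receives an example $(x_t,y_t)$, and pays the squared error of $w_t^\top x_t$. After $T$ rounds it is compared with the best fixed weight vector. Most algorithms choose $w_{t+1}$ to reduce the latest loss while staying close to $w_t$, with closeness measured by the Bregman divergence of a potential.

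Kulis & Bartlett (2010) divide such algorithms into two families. In the first the potential is fixed, and they prove $O(\sqrt T)$ regret for its implicit updates. In the second the potential changes after every example, and the regret is logarithmic. They also observe that the Euclidean implicit update is a gradient step with an altered learning rate. This raises a question: if the learning rate may be altered in any way at all, how often does the potential itself have to change?

We answer this in terms of the function
$$\rho(K,d)=K\,(T/K^2)^{d/(K+d)} .$$
It equals $\sqrt T$ at $K=d$ and is $O(d\log T)$ at $K=d\log T$. Our contributions are the following.

- Implicit updates with $K\ge d$ potentials achieve regret $O(\rho(K,d))$ (Theorem 3.2).
- With $K\ge d-1$ quadratic potentials, regret $\Omega(\rho(K,d-1))$ is unavoidable, whatever the learning rates, restarts and projections (Theorem 4.3). This is our main result.
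- For arbitrary Legendre potentials without projections, a lower bound of the same form holds with $K$ multiplied by a constant (Theorem 4.6). Its constants do not depend on the potentials.
- For long horizons, the number of potentials needed for regret $s\,d\log T$ is $\Theta(d\log T/\log s)$ (Corollary 5.1).

## 2. Online Linear Prediction: Background and Related Work

### 2.1. Mathematical Background

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_i$ for the coordinate vectors. We take $\operatorname{sign}0=1$. Constants in asymptotic notation are absolute unless a parameter is said to be fixed.

A *potential* is a convex function $\phi$ of Legendre type (Rockafellar, 1970) whose domain contains the open unit ball. Its Bregman divergence is
$$D_\phi(u,w)=\phi(u)-\phi(w)-\nabla\phi(w)^\top(u-w).$$
It is *quadratic* if $\phi(w)=\frac12w^\top P^{-1}w$ with $P\succ0$.

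We use one standard fact (Bauschke & Borwein, 1997). If $w\in\operatorname{int}\operatorname{dom}\phi$ and a closed convex set meets $\operatorname{int}\operatorname{dom}\phi$, then $D_\phi(\cdot,w)$ attains its minimum over that set at a point of $\operatorname{int}\operatorname{dom}\phi$.

### 2.2. Problem Formulation

Let $d\ge2$ and let the horizon $T$ be known. Examples satisfy $\|x_t\|\le1$ and $|y_t|\le1$. The loss is $\ell_t(w)=\frac12(w^\top x_t-y_t)^2$, and the regret is
$$R_T=\sum_{t=1}^T\ell_t(w_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell_t(u).$$
Given a potential $\phi$ and a closed convex set $F$ containing the unit ball, the implicit update is
$$\tilde w_{t+1}=\operatorname*{argmin}_w\;D_\phi(w,w_t)+\eta_t\ell_t(w),\qquad w_{t+1}=\operatorname*{argmin}_{w\in F}D_\phi(w,\tilde w_{t+1}).\tag{1}$$
Since $\nabla\phi$ is monotone, the first step cannot reverse the sign of the residual. Hence
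$$\nabla\phi(\tilde w_{t+1})=\nabla\phi(w_t)-\kappa_t\,(w_t^\top x_t-y_t)\,x_t\qquad\text{for some }\kappa_t\ge0.\tag{2}$$
Explicit mirror descent also satisfies (2). Our lower bounds use nothing else about $\tilde w_{t+1}$, so they cover both kinds of update.

### 2.3. Fixed and Time-Varying Potentials

Regret $O(d\log T)$ is achieved by the forecasters of Vovk (2001) and Azoury & Warmuth (2001), and by the online Newton step (Hazan et al., 2007). All three revise a matrix in every round. Mhammedi & Gatmiry (2023) and Wang et al. (2025) reduce the number of expensive matrix operations to roughly $\sqrt T$, but their potentials still change in every round.

Infrequent revision is familiar in other settings. Doikov et al. (2023) reuse Hessians in offline optimization. In linear bandits, Abbasi-Yadkori et al. (2011) recompute only when a determinant has grown by a fixed factor, and our upper bound is an adaptation of their idea. Ruan et al. (2021) show that about $d\log T$ policy switches are needed in contextual bandits, up to factors polynomial in $\log d$ and $\log\log T$.

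Chen et al. (2020) and Sherman & Koren (2021) bound the regret of learners that rarely change their *predictor*. Those learners are frozen between changes, whereas ours keep learning in every round. Streeter & McMahan (2010) prove a lower bound for gradient descent with non-increasing learning rates. We know of no earlier lower bound on the number of potentials.

## 3. Implicit Updates with Restarts

### 3.1. Motivation and Model

To isolate the role of the potential, we leave the learner's other choices free. It divides time, adaptively, into at most $K$ *runs*. At the start of a run it picks a potential and an arbitrary starting point. Within the run it uses (1), or any update of the form (2). Each learning rate may depend on the whole history, including the current example. Memory and computation are unlimited, and the potentials may depend on $T$.

We study two classes of such deterministic algorithms.

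- In $\mathcal Q_K$, the potentials are quadratic and $F$ is arbitrary.
- In $\mathcal L_K$, the potentials are arbitrary and $F=\mathbb R^d$. Constraints can still be imposed through the domain of the potential.

### 3.2. Computing the Updates

Let $K\ge d$ and $T\ge K^2$. Put $B=\rho(K,d)/K\ge1$ and $\lambda=2KB$. When a run starts at round $t$, form
$$Q(u)=\frac\lambda2\|u\|^2+\sum_{s<t}\ell_s(u),\qquad A=\nabla^2Q=\lambda I+\sum_{s<t}x_sx_s^\top .$$
Start from the minimizer $c$ of $Q$ over the unit ball, and apply (1) with $\eta_t=1$ and one of the following choices.

- For $\mathcal Q_K$, take $\phi(w)=\frac12\|w\|_A^2$ and let $F$ be the unit ball.
- For $\mathcal L_K$, take $\phi(w)=\frac12\|w\|_A^2-\log(4-\|w\|^2)$.

The matrix $A$ stays fixed during the run. The run ends as soon as its values $\gamma_t=x_t^\top A^{-1}x_t$ sum to at least $2B$.

### 3.3. A Stepwise Lemma and Regret Bound

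**Lemma 3.1.** *For either choice, every round and every $\|u\|\le1$,*
$$\ell_t(w_t)-\ell_t(u)\le\tfrac92\gamma_t+D_\phi(u,w_t)-D_\phi(u,w_{t+1}).$$

*Proof.* Lemma 3.1 of Kulis & Bartlett (2010), whose proof applies to every comparator in $F$, gives
$$\ell_t(\tilde w_{t+1})+D_\phi(\tilde w_{t+1},w_t)-\ell_t(u)\le D_\phi(u,w_t)-D_\phi(u,w_{t+1}).$$
The first two terms sum to at least
$$\min_v\Big[\ell_t(v)+\tfrac12\|v-w_t\|_A^2\Big]=\frac{\ell_t(w_t)}{1+\gamma_t}\ge(1-\gamma_t)\,\ell_t(w_t).$$
Finally, $\|w_t\|\le2$ gives $\ell_t(w_t)\le\frac92$. □

**Theorem 3.2.** *For $K\ge d$ and $T\ge K^2$, both algorithms use at most $K$ potentials and have $R_T\le17\rho(K,d)$.*

*Proof.* A completed run multiplies $\det A$ by at least $1+\sum\gamma_t\ge1+2B$. The whole game multiplies it by at most $(1+T/(\lambda d))^d$. With $k=K/d\ge1$ we have $T/(\lambda d)=kB^k/2$, and
$$(1+2B)^k\ge1+2^kB^k>1+kB^k/2 .$$
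So fewer than $K$ runs are completed, and at most $K$ are started.

Let $Q,c$ be the values at the start of a run and $Q',c'$ those at its end. The logarithmic barrier contributes less than $2$ to the divergence between two points of the unit ball. By the optimality of $c$,
$$D_\phi(c',c)\le\tfrac12\|c'-c\|_A^2+2\le Q(c')-Q(c)+2 .$$
Sum Lemma 3.1 over the run with $u=c'$. The learner's loss in the run is then at most $Q'(c')-Q(c)+\frac92(2B+1)+2$. Summing over runs gives $R_T\le\lambda/2+K(9B+7)\le17KB$. □

A single run with $\lambda=\sqrt T$ has regret $O(\sqrt T)$ by the same lemma. This covers $K<d$.

## 4. Lower Bounds

Our adversaries gain regret against each potential in turn. The difficulty is that all these gains must count against one comparator, and every example makes it more costly to move that comparator later. We first set up an account of this cost.

### 4.1. Accounting for the Comparator

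The adversary plays *ordinary* rounds and *penalty* rounds. A penalty round is available only when $\|w_t\|\ge1$, and consists of $x_t=w_t/\|w_t\|$ and $y_t=0$. Fix $\lambda\ge5$. With sums over the ordinary rounds so far, define
$$Q(u)=\frac\lambda2\|u\|^2+\sum\ell_t(u),\quad A=\nabla^2Q,\quad c=\operatorname*{argmin}_{\mathbb R^d}Q,\quad\Psi=\sum\ell_t(w_t)-Q(c).$$
If $\|c\|$ ever exceeds $1/4$, the adversary *halts*. Once it has halted or finished its strategy, it plays $x_t=0$ and $y_t=0$.

**Lemma 4.1.** *If $X$ penalty rounds are played, the final values satisfy*
$$R_T\ge\Psi+\tfrac\lambda2\|c\|^2+\tfrac38X .$$
*In particular, $R_T\ge\Psi+\lambda/32$ if the adversary halts. Moreover, over any stretch of time that begins with values $c$ and $A$, the change in $\Psi$ satisfies, for every $z\in\mathbb R^d$,*
$$\Delta\Psi\ge\sum\big(\ell_t(w_t)-\ell_t(c+z)\big)-\tfrac12\|z\|_A^2,\tag{3}$$
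*where the sum is over the ordinary rounds of the stretch.*

*Proof.* An ordinary round moves $c$ by at most $|c^\top x_t-y_t|/\lambda\le1/4$. So the final $c$ has norm at most $1/2$, and we use it as the comparator. In a penalty round it loses at most $1/8$, while the learner loses at least $1/2$.

For (3), bound the new minimum of $Q$ by its value at $c+z$. The old $Q$ satisfies $Q(c+z)=Q(c)+\frac12\|z\|_A^2$. □

### 4.2. Quadratic Potentials

The adversary hides a weak signal direction $g$ behind a strong noise direction $n$. To move along the signal, the learner must move much further along the noise, and it is charged for doing so.

Split each maximal sequence of consecutive ordinary rounds within a run into *blocks* of length $L$, the last of which may be shorter.

**Lemma 4.2.** *Let $L\ge2$ be an integer with $L^2\ge T$. Suppose that a run starts with potential $\frac12w^\top P^{-1}w$, and that $n,g,z\in\mathbb R^d$ satisfy*
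$$\|n\|\le2,\quad\|g\|\le1,\quad\|g\|_P\le\|n\|_P,\quad n^\top z=0,\quad g^\top z=1,\quad\|z\|_A^2\le2L .$$
*Then the adversary can play, for as long as the run lasts, so that:*

*(i) $\Delta\Psi\ge\sum\nu^2/(768L^2)$ at all times, where the sum is over the lengths $\nu$ of the run's blocks so far;*

*(ii) every ordinary round satisfies $x_tx_t^\top\preceq nn^\top+gg^\top/L$.*

The proof is in the appendix. By (i), a full block earns a constant. By (ii), a run restricts the comparator in essentially one direction, $n$. It remains to fit $K$ such restrictions into $d$ dimensions without waste.

**Theorem 4.3.** *Let $K\ge d-1$ and $\rho(K,d-1)\ge6K$. For every algorithm in $\mathcal Q_K$, some sequence of examples forces $R_T=\Omega(\rho(K,d-1))$.*

*Proof.* Put
$$B=\frac{\rho(K,d-1)}K,\qquad N=\frac TK,\qquad L=\Big\lceil\frac{5N}B\Big\rceil,\qquad\lambda=\frac{5T}L .$$
Since $6\le B\le\sqrt T/K$, we have $5\sqrt T\le L\le6N/B\le N$ and $5\le\lambda\le L$. Also $3N/L\le B$ and $N/\lambda\ge T/(K^2B)=B^{K/(d-1)}$. Hence
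$$(d-1)\log(N/\lambda)\ge K\log(3N/L).\tag{4}$$

*The invariant.* Between runs we keep a set $S$ of active coordinates, with weights $\lambda_i\in[\lambda,N]$. After $t$ ordinary rounds, we require that every $v\in\mathbb R^S$ extend to some $z\in\mathbb R^d$ with
$$\|z\|_A^2\le\Big(1+\frac t{L^2}\Big)\sum_{i\in S}\lambda_iv_i^2 .\tag{5}$$
Call $i\in S$ *low* if $\lambda_i\le L$ and *high* otherwise. We also require that at most one coordinate be high. Initially all coordinates are active, with weight $\lambda$.

*Playing a run.* Suppose that there are two low coordinates. Name them $i,j$ so that $\lambda_jP_{jj}\le\lambda_iP_{ii}$. Set $g=\sqrt{\lambda_j/L}\,e_j$ and
$$n=\begin{cases}\sqrt{\lambda_i/L}\,e_i&\text{if no coordinate is high,}\\ \sqrt{\lambda_i/L}\,e_i+\operatorname{sign}(P_{ih})\,e_h&\text{if $h$ is high.}\end{cases}$$
In both cases $\|n\|_P^2\ge\lambda_iP_{ii}/L\ge\|g\|_P^2$. Let $z$ be the extension of $\sqrt{L/\lambda_j}\,e_j$ given by (5). The hypotheses of Lemma 4.2 hold, and we play its strategy.

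*Restoring the invariant.* Let the run contain $\tau$ ordinary rounds. By (ii), $A$ grows by at most $\tau nn^\top+\tau\lambda_je_je_j^\top/L^2$. The growth of the prefactor in (5) absorbs the second term. For the first there are two cases.

- If no coordinate was high, multiply $\lambda_i$ by $1+\tau/L$.
- If $h$ was high, remove $h$ from $S$ and multiply $\lambda_i$ by $1+\lambda_h/L$. To extend a vector $v$, first choose $v_h$ so that $n^\top v=0$, and then use the old extension. The term $\tau nn^\top$ contributes nothing, and $\lambda_hv_h^2=\lambda_h\lambda_iv_i^2/L$.

If now $\lambda_i>N$, remove $i$ from $S$ as well, using $v_i=0$ in extensions. Then (5) holds again, and only $i$ can be high.

*Two low coordinates always remain.* Define the capacity
$$\mathcal C=\sum_{i\in S}\log(N/\lambda_i).$$
In the first case above, it falls by at most $\log(1+\tau/L)$. In the second, it falls by at most
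$$\log(N/\lambda_h)+\log(1+\lambda_h/L)\le\log(2N/L).$$
Both amounts are at most $\log((2N+\tau)/L)$.

At the start of any run, let $\tau_1,\dots,\tau_K$ be the numbers of ordinary rounds in the earlier runs, padded with zeros. Then $\tau_K=0$ and $\sum\tau_k\le KN$. By concavity, $\sum_{k\le K}\log((2N+\tau_k)/L)\le K\log(3N/L)$. Together with (4), this gives
$$\mathcal C\ge d\log\frac N\lambda-K\log\frac{3N}L+\log\frac{2N}L\ge\log\frac N\lambda+\log\frac{2N}L .$$
With at most one low and one high coordinate, we would have $\mathcal C\le\log(N/\lambda)+\log(N/L)$. So two coordinates are low.

*The regret.* By (i), $\Psi\ge0$ throughout. If the adversary halts, or if $X\ge T/(2L)$, Lemma 4.1 gives $R_T=\Omega(T/L)$.

Otherwise there are at least $T/2$ ordinary rounds. They form at most $T/L+X+K\le5T/(2L)$ blocks. The Cauchy–Schwarz inequality gives $\sum\nu^2\ge TL/10$, so $R_T\ge\Psi\ge T/(7680L)$.

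In all cases $R_T=\Omega(T/L)$, and $T/L\ge KB/6$. □

### 4.3. Arbitrary Potentials

A general potential has no single matrix $P$. Because it may depend on $T$, it need not look quadratic at any useful scale. We replace the comparison of $P_{ii}$ with $P_{jj}$ by a property of convex functions on the plane.

**Lemma 4.4.** *Let $\psi:\mathbb R^2\to(-\infty,\infty]$ be convex, and finite and strictly convex on the disc $\|\omega\|\le2$. There are points $p,p'$ with $\|p\|\le\frac12$ and $\|p'\|\le2$, a vector $\theta^*$, and $M>0$, such that every subgradient $\theta$ of $\psi$ at a point $\omega$ satisfies*
$$\|\theta-\theta^*\|\le\frac M{16}\ \text{ if }\|\omega-p\|\le\frac1{256},\qquad\|\theta-\theta^*\|\ge\frac M7\ \text{ if }\|\omega-p'\|\le1 .$$

The adversary first draws the learner toward $p'$, and then makes $p$ the better predictor. In this second stage its features are almost perpendicular to the direction from $p$ to the learner. Their orientation is chosen so that no step size brings the dual iterate much closer to $\theta^*$. The use of perpendicular gradients to control a norm follows Abernethy et al. (2008).

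**Lemma 4.5.** *Consider an algorithm in $\mathcal L_K$ at a time when $\|c\|\le1/4$. Let $b\ge1$ and $\Lambda\ge64b$, and let $\Pi$ be a coordinate plane with $\|z\|_A^2\le\Lambda\|z\|^2$ for $z\in\Pi$. The adversary can play a phase of at most $2^{25}b\Lambda$ ordinary rounds, with features in $\Pi$, during which $\Delta\Psi\ge-8b$. Unless it is cut short by a new run or by halting, the phase ends with $\Delta\Psi\ge b$.*

Both proofs are in the appendix.

**Theorem 4.6.** *Let $q\le d/2$ and $m$ be positive integers such that $J=mq$ satisfies $J\ge18(K-1)$ and $\rho(J,q)\ge2^{26}J$. For every algorithm in $\mathcal L_K$, some sequence of examples forces*
$$R_T=\Omega(\rho(J,q))=\Omega\big(J\,(T/J^2)^{1/(m+1)}\big).$$

*Proof.* Put $b=2^{-26}(T/J^2)^{1/(m+1)}\ge1$ and $\lambda=288Jb$. In each of $q$ disjoint coordinate planes, play $m$ phases, using
$$\Lambda=\lambda(1+2^{25}b)^l\qquad\text{for }l=0,\dots,m-1 .$$
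These values are valid, because a round raises $A$ by at most the identity on its own plane and leaves the other planes unchanged. The total number of rounds is at most
$$q\lambda(2^{26}b)^m\le J^2(2^{26}b)^{m+1}=T .$$

New runs cut short at most $K-1$ phases. So $\Psi\ge-8Kb\ge-8Jb$ at all times. If the adversary halts, Lemma 4.1 gives $R_T\ge-8Jb+\lambda/32=Jb$. Otherwise $R_T\ge\Psi\ge Jb-9(K-1)b\ge Jb/2$. □

Taking $K=m=q=1$ shows that no fixed potential in this class beats $\sqrt T$, even in the plane.

## 5. Application: Counting the Potentials

We can now say how many potentials a given regret guarantee requires.

**Corollary 5.1.** *There is an absolute constant $C$ for which the following hold.*

*(a) If $T\ge Cd^2$, the best worst-case regret is $\Theta(\sqrt T)$ in $\mathcal Q_K$ for all $K\le d-1$, and in $\mathcal L_K$ for all $K\le1+d/36$.*

*(b) Fix $d$ and $\alpha\in(0,\frac12)$. The least $K$ for which $\mathcal Q_K$ achieves regret $O(T^\alpha)$ satisfies*
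$$(d-1)(1/\alpha-1)\le K\le\lceil d(1/\alpha-1)\rceil .$$

*(c) If $K\ge d$, $K+d\ge\log T$ and $\rho(K,d)\ge17K$, the best worst-case regret in $\mathcal Q_K$ is $\Theta(\rho(K,d))$.*

*(d) If $T\ge d^8$ and $C\le s\le T^{1/9}$, then in both classes the least $K$ that guarantees regret $s\,d\log T$ is $\Theta(d\log T/\log s)$.*

*Proof.* Part (a) follows from Theorem 4.3 with $K=d-1$, and from Theorem 4.6 with $m=1$ and $q=\lfloor d/2\rfloor$. Part (b) compares the exponents in Theorems 3.2 and 4.3. Part (c) follows from the same two theorems, since
$$\rho(K,d)/\rho(K,d-1)\le T^{1/(K+d)}\le e .$$

In (d), a large $C$ makes both $s$ and $T$ large. For the upper bound take $K=\lceil2d\log T/\log s\rceil$. Theorem 3.2 gives $R_T\le17K\sqrt s\le s\,d\log T$.

For the lower bound take $m=\lfloor\log T/(8\log s)\rfloor\ge1$, with $q=d-1$ for $\mathcal Q_K$ and $q=\lfloor d/2\rfloor$ for $\mathcal L_K$. Then $d\log T/(48\log s)\le mq\le T^{1/4}$, so
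$$\rho(mq,q)\ge mq\,T^{1/(4m)}\ge mq\,s^2 .$$
If $K\le mq/18$, Theorem 4.3 (applied to $\mathcal Q_{mq}$) or Theorem 4.6 gives regret $\Omega(s^2d\log T/\log s)$. This exceeds $s\,d\log T$ when $C$ is large. □

So the $O(d\log T)$ revisions made by a determinant rule are optimal up to a constant factor, even for a learner that updates its weights in every round. In the plane, two to four quadratic potentials are the minimum for regret $O(T^{1/3})$. In dimension $100$, the minimum lies between $198$ and $200$.

Three points are not settled here. When $K+d<\log T$, the gap between $d-1$ and $d$ remains. For general potentials we lose a constant factor in $K$, and an active projection is covered only by counting it as a new run. For randomized learners, the lower bounds need an adversary that sees the current iterate and potential.

## Appendix: Proofs

**Proof: [Lemma 4.2]** Throughout, $c$ and $A$ denote their values at the start of the run. Put
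$$\epsilon=\frac1{\sqrt{2L}}\le\frac12,\qquad\beta=\frac{g^\top Pn}{n^\top Pn},\qquad f=g-\beta n .$$
Then $|\beta|\le1$, $f^\top Pn=0$, $\|f\|_P\le\|n\|_P$ and $f^\top z=1$. Write $a_t=n^\top(w_t-c)$ and $\xi_t=f^\top(w_t-c)$.

Play a penalty round whenever $\|w_t\|\ge1$. Otherwise play
$$x_t=\tfrac14\big(\operatorname{sign}(a_t)\,n+\sigma\epsilon f\big),\qquad y_t=c^\top x_t-\tfrac12,$$
where the sign $\sigma$ is constant on each block and is chosen below. These examples are legal, since $\|f\|\le3$ and $\|c\|\le\frac14$.

As a combination of $n$ and $g$, the vector $x_t$ has coefficients of absolute value at most $\frac38$ and $\frac\epsilon4$. This gives (ii). The loss is
$$\ell_t(w)=\tfrac18+\tfrac12x_t^\top(w-c)+\tfrac12\big(x_t^\top(w-c)\big)^2.\tag{6}$$

Let $t$ and $t+1$ belong to the same block. Then $w_{t+1}$ is interior to $F$, so the projection was inactive. By (2), $w_{t+1}-w_t$ is a multiple of $Px_t$. Since $f^\top Pn=0$ and $\|f\|_P\le\|n\|_P$,
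$$|\xi_{t+1}-\xi_t|\le\epsilon\,|a_{t+1}-a_t| .$$
Consider a block of length $\nu$, possibly unfinished, and let $\xi$ be its first value of $\xi_t$. With sums over the block, $|\xi_t-\xi|\le2\epsilon\sum|a_s|$. Because $2\epsilon^2\nu\le1$,
$$\sum x_t^\top(w_t-c)=\frac14\Big(\sum|a_t|+\sigma\epsilon\sum\xi_t\Big)\ge\frac{\sigma\epsilon\nu\xi}4 .\tag{7}$$

Let $G$ be the sum of $\sigma\epsilon\nu/8$ over the blocks of the run so far. We have $x_t^\top z=\sigma\epsilon/4$, so the run's ordinary rounds satisfy $\sum(x_t^\top z)^2\le T/(32L)\le L$. Apply (3) to the vector $vz$, where $v=-G/(3L)$. By (6) and (7),
$$\Delta\Psi\ge\sum_{\text{blocks}}\frac{\sigma\epsilon\nu\xi}8-Gv-\frac{3L}2v^2=\sum_{\text{blocks}}\frac{\sigma\epsilon\nu\xi}8+\frac{G^2}{6L}.$$
A block that starts with $G=G_0$ increases the right side by
$$\frac{\sigma\epsilon\nu}8\Big(\xi+\frac{G_0}{3L}\Big)+\frac{\nu^2}{768L^2}.$$
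Choosing $\sigma=\operatorname{sign}(\xi+G_0/(3L))$ at the start of the block proves (i). □

**Proof: [Lemma 4.4]** Subtracting an affine function shifts all subgradients by the same vector. So we may assume $\psi\ge0=\psi(0)$. Let $M>0$ be the maximum of $\psi$ on the unit disc, attained at $\omega_0$.

Let $p$ maximize $\psi(\omega)-4M\|\omega\|^2$ on the unit disc. The maximum is nonnegative, so $\|p\|\le\frac12$. Put $\theta^*=8Mp$ and
$$D(\omega)=\psi(\omega)-\psi(p)-\theta^{*\top}(\omega-p).$$
By the choice of $p$, $D(\omega)\le4M\|\omega-p\|^2$ on the unit disc. Hence the only subgradient of $D$ at $p$ is zero, and $D\ge0$ everywhere.

Let $\zeta=\theta-\theta^*$ be a subgradient of $D$ at $\omega$, and put $\delta=1/256$. If $\|\omega-p\|\le\delta$ and $\zeta\ne0$, then
$$\delta\|\zeta\|\le D\big(\omega+\delta\zeta/\|\zeta\|\big)\le16M\delta^2 .$$
This is the first claim.

Next, $D(\omega_0)+D(-\omega_0)-2D(0)=\psi(\omega_0)+\psi(-\omega_0)\ge M$. So some $\omega_1\in\{\pm\omega_0\}$ has $D(\omega_1)\ge M/2$. Any subgradient of $D$ at $\omega_1$ is nonzero. Let $e$ be the unit vector along one of them, and set $p'=\omega_1+e$.

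If $\|\omega-p'\|\le1$, then $e^\top(\omega-\omega_1)\ge0$, and so $D(\omega)\ge M/2$. Convexity gives $\zeta^\top(\omega-p)\ge D(\omega)$, and $\|\omega-p\|\le\frac72$. Thus $\|\zeta\|\ge M/7$. □

**Proof: [Lemma 4.5]** Fix $c$, $A$ and the iterate $\bar w$ at the start of the phase. Put $r=\sqrt{b/\Lambda}\le\frac18$. Let $\omega(w)$ be the orthogonal projection of $(w-c)/r$ onto $\Pi$, and let $\omega_t=\omega(w_t)$. Define the convex function
$$\psi(\omega)=\inf\{D_\phi(w,\bar w):\omega(w)=\omega\}.$$
For $\|\omega\|\le2$, the point $c+r\omega$ lies in the open unit ball. By the fact in Section 2.1, the infimum is attained in $\operatorname{int}\operatorname{dom}\phi$, where $\phi$ is strictly convex. So Lemma 4.4 applies to $\psi$ and provides $p,p',\theta^*,M$.

While the run continues and the features lie in $\Pi$, equation (2) gives
$$\theta_t:=r\big(\nabla\phi(w_t)-\nabla\phi(\bar w)\big)\in\Pi .$$
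The gradient inequality for $D_\phi(\cdot,\bar w)$ at $w_t$ then shows that $\theta_t$ is a subgradient of $\psi$ at $\omega_t$.

For $o\in\{p,p'\}$, a round *aimed at $o$* has a unit feature $x_t\in\Pi$ and the label $y_t=(c+ro)^\top x_t-\frac12\in[-1,1]$. Its loss is
$$\ell_t(w)=\tfrac12\Big(\tfrac12+r\,x_t^\top(\omega(w)-o)\Big)^2 .$$
In such a round the learner loses at least $\frac r2x_t^\top(\omega_t-o)$ more than $c+ro$ does. In (3), the term $\frac12\|ro\|_A^2$ is at most $2b$ for $o=p'$ and at most $b/8$ for $o=p$.

*First stage.* While $\|\omega_t-p'\|>1$, aim at $p'$ with $x_t=(\omega_t-p')/\|\omega_t-p'\|$. Each round costs the learner at least $r/2$ relative to $c+rp'$. So $\Delta\Psi\ge-2b$ throughout this stage. If it lasts $\lceil6b/r\rceil$ rounds, then $\Delta\Psi\ge b$, and we end the phase.

Otherwise the stage ends after at most $6b/r$ rounds, with $\|\theta_t-\theta^*\|\ge M/7$. In each of its rounds, the loss of $c+rp$ exceeded that of $c+rp'$ by at most
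$$\tfrac12\cdot\tfrac{5r}2+\tfrac12\big(\tfrac{5r}2\big)^2\le\tfrac74r .$$
So for $z=rp$, the right side of (3) is now at least $-\frac54r\cdot\frac{6b}r-\frac b8\ge-8b$.

*Second stage.* Put $\delta=1/256$, $H=\lceil(18b/(\delta r))^2\rceil$ and $\epsilon=H^{-1/2}$. Let $\zeta_t=\theta_t-\theta^*$. For $H$ rounds, aim at $p$ with
$$x_t=\epsilon\,e+\sqrt{1-\epsilon^2}\;e^\perp .$$
Here $e$ is the unit vector along $\omega_t-p$, and $e^\perp\in\Pi$ is a unit vector perpendicular to $e$ with $\zeta_t^\top e^\perp\le0$.

The residual is positive, so (2) gives $\zeta_{t+1}=\zeta_t-\kappa x_t$ for some $\kappa\ge0$. Whatever $\kappa$ is,
$$\|\zeta_{t+1}\|^2\ge\|\zeta_t\|^2-2\kappa\epsilon\|\zeta_t\|+\kappa^2\ge(1-\epsilon^2)\|\zeta_t\|^2 .$$
Since $(1-1/H)^{H-1}>\frac14$, induction gives $\|\zeta_t\|>M/14$ in all $H$ rounds. By Lemma 4.4, $\|\omega_t-p\|>\delta$ in these rounds, so $e$ is well defined.

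Each round therefore adds at least $r\epsilon\delta/2$ to the right side of (3) for $z=rp$. Thus $\Delta\Psi\ge-8b$ throughout, and at the end
$$\Delta\Psi\ge-8b+\tfrac12r\delta\sqrt H\ge b .$$
The length of the phase is at most $6\sqrt{b\Lambda}+4608^2\,b\Lambda+2\le2^{25}b\Lambda$. □
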